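# The greedy ratio 1 − 1/e for selecting ProbLog proofs is NP-hard to beat, even with fair coins

Claude

*Autonomous unpublished manuscript*

**Abstract** The k-optimal algorithm for ProbLog selects k proofs of a query whose probability is at least 1 − 1/e times that of the best k proofs. We show that no polynomial-time algorithm guarantees a larger constant unless P = NP. This holds when the proofs are listed explicitly and contain no negation, and every fact has the same fixed rational probability, for instance 1/2. It also holds when probabilities are easy to compute and the best k proofs carry almost all of the success probability. The proofs in these instances are long. If 3-SAT needs time $2^{N^{\Omega(1)}}$, the ratio cannot be beaten in quasi-polynomial time even for proofs of logarithmic length and queries of constant probability. Both results come from one reduction, which encodes a formula of size $N$ using $O(N^\delta)$ probabilistic facts, for any fixed $\delta>0$.

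**Keywords** ProbLog · Approximate inference · Hardness of approximation · Monotone DNF

## 1 Introduction

In ProbLog (De Raedt et al. 2007), facts hold independently with given probabilities, and a query succeeds when all facts of one of its proofs hold. Working with all proofs is expensive, so it is common to keep only k of them. Renkens et al. (2012) asked which k should be kept. They proved that finding the best choice is NP-hard and gave a greedy algorithm, k-optimal, with ratio 1 − 1/e. This leaves open whether a more careful selection could avoid most of that loss.

For arbitrary set systems the ratio 1 − 1/e is best possible (Feige 1998). Proofs, however, are very special events. They are subcubes of a product space, and without negation they are positively correlated. A set system is easy to imitate if the fact probabilities may approach one. For a fixed probability this encoding loses the gap, because most of the value then comes from worlds covered by a single proof (Example 1).

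Neighbouring results do not settle the question. Lovett et al. (2020) bound the number of terms needed to approximate a DNF under the uniform distribution, but do not compete with the best subset. Hardness of DNF minimization from a truth table (Allender et al. 2008; Khot and Saket 2008) concerns exact representation, which is easy for monotone functions. Proof selection is a case of volume selection for anchored boxes, which has an approximation scheme in fixed dimension (Bringmann et al. 2017); Bhore et al. (2026) study the hardness of selecting general boxes. The Johnson coverage hypothesis (Cohen-Addad et al. 2022) concerns a related structured problem with the containment reversed.

In this paper we prove that the greedy ratio is optimal for negation-free proofs in which all facts have the same fixed rational probability $p\in(0,1)$.

- Unless P = NP, no polynomial-time algorithm has ratio $1-1/e+\varepsilon$. If it may return $\beta k$ proofs, it cannot achieve $1-e^{-\beta}+\varepsilon$, so the whole convergence curve of k-optimal is tight. This holds even if k proofs capture a $1-\varepsilon$ fraction of the true probability.
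- If 3-SAT needs time $2^{N^{\Omega(1)}}$, the ratio cannot be beaten in time $\exp(n^b)$ for any constant $b$, where $n$ is the number of facts. This is far more time than is needed to enumerate all worlds.
- Under the same assumption, it cannot be beaten in quasi-polynomial time for proofs of logarithmic length and queries of constant probability. For such proofs one cannot even distinguish an optimum of at least 0.63 from one of at most 0.47.

Section 2 gives the background. Section 3 constructs the hard instances and Sect. 4 analyses them. Section 5 derives the statements above, and Sect. 6 concludes.

## 2 Background

### 2.1 The k-optimal problem

We consider $n$ independent facts, each true with probability $p$. A *proof* is a conjunction of facts. Any collection $V$ of proofs arises from a ProbLog program with one rule per proof. For $A\subseteq V$, let $\mathrm P(A)$ be the probability that some proof in $A$ holds. The success probability is $\mathrm P(V)$.

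**Given:** a list $V$ of proofs and an integer $k$.
**Find:** a set $A\subseteq V$ with $|A|\le k$ that maximizes $\mathrm P(A)$.

We write $\mathrm{opt}_k(V)$ for the maximum. After $i$ greedy steps, k-optimal has reached at least $(1-e^{-i/k})\,\mathrm{opt}_k(V)$ (Nemhauser et al. 1978). If probabilities are estimated by sampling (Karp et al. 1989), it runs in randomized polynomial time with an arbitrarily small further loss.

### 2.2 Two results on hardness

We use two published theorems.

**Fact 1** (Feige 1998, Proposition 2.1.2) *There is a constant $\gamma_0>0$ and a polynomial-time reduction from 3-SAT to formulas in which each clause has three distinct variables and each variable occurs in five clauses. Satisfiable inputs give satisfiable formulas. For other inputs, every assignment violates at least a $\gamma_0$ fraction of the clauses.*

In a *two-prover game*, a random pair of questions is drawn, each prover answers one of them, and a predicate of the questions and answers decides acceptance. The *value* is the largest possible acceptance probability. The $j$-fold repetition draws $j$ independent pairs and accepts if all of them are accepted.

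**Fact 2** (Raz 1998) *For all $\gamma,\zeta>0$ there is a $j$ with the following property. If a game has at most seven answers per question and value at most $1-\gamma$, then its $j$-fold repetition has value at most $\zeta$.*

## 3 The reduction

Fix a rational $p\in(0,1)$ and constants $\delta,\eta\in(0,1)$. Let $\psi$ be a 3-SAT instance of size $N$. A *constant* may depend on $p,\delta,\eta$, but not on $\psi$.

### 3.1 Intuition

We describe proofs by words of a constant length $T$. There is one fact $(i,a)$ for each position $i$ and each symbol $a$ in the alphabet of that position. The proof belonging to a word $x$ uses every fact *except* the $T$ facts $(i,x_i)$.

For a set $E$ of positions, let $x_{-E}$ be $x$ with these positions erased, and let $A_{-E}=\{x_{-E}:x\in A\}$. A world satisfies the proof $x$ exactly when its false facts are the symbols of $x_{-E}$ for some $E$. With $\lambda=(1-p)/p$, this gives

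$$\mathrm P(A)=p^n\sum_E\lambda^{T-|E|}\,|A_{-E}|.\tag{1}$$

A good selection is therefore one whose words stay distinct under erasures.

*Example 1* Suppose that any two words agree in at most one position. Selections of $k$ words then differ only in how many symbols $(i,x_i)$ they cover, which is a maximum coverage problem. Each word contributes at most $\lambda T$ to this part of the sum in (1), and exactly $(1+\lambda)^T-1-\lambda T$ through longer restrictions. If $p$ is close to one, the first contribution dominates. For $p=1/2$ the two are $T$ and $2^T-1-T$, so for large $T$ all selections are almost equally good.

Our construction makes (1) concentrate on a family of erasure sets that we call *tests*. A test erases only a small fraction of the positions, so words that compete with each other must be nearly equal. We first express $\psi$ as a game between nearly equal words. We then attach data that turns agreement in the game into distinctness after erasure. This data splits each choice of a label into many words. The main difficulty is to show that selecting only some of those words does not help.

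### 3.2 A game on words

Let $W$ be a set of words of length $m$. A *line* is a pair $(i,w_{-i})$ with $w\in W$. Its *members* are the words of $W$ with that restriction. In a *word game*, each $w$ has a nonempty label set $\Sigma_w\subseteq[7]$ and maps $\pi_{w,i}:\Sigma_w\to[7]$. A uniform pair $(w,i)$ is drawn. One prover answers $w$ with a label $\sigma$, and the other must answer the line $(i,w_{-i})$ with $\pi_{w,i}(\sigma)$.

**Lemma 1** *There is a $\gamma>0$, depending only on $\delta$, such that for arbitrarily large constants $m$ one can construct in polynomial time a word game with these properties.*

1. *The words have length $m$ and the alphabet has size $O(N^\delta)$.*
2. *Each line has one or two members, and some label can be produced by all its members.*
3. *The value is 1 if $\psi$ is satisfiable, and at most $1-\gamma$ otherwise.*

*Proof* Apply Fact 1, obtaining $n_0$ clauses. Properly colour the edges of the bipartite clause–variable graph with colours $1,\dots,5$. Choose a constant $r\ge2$, depending only on $\delta$, and $q=O(N^\delta)$ so that all nodes and edges can receive distinct names $\langle\cdot\rangle\in\mathbb Z_q^r$ with coordinate sum zero. Distinct names differ in at least two places.

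A word has registers $0,\dots,5$ of $r$ symbols each. Unspecified symbols are blank. Let $W$ be the union of the following sets.

- For a node $v$, the words of $W_v$ have $\langle v\rangle$ in register 0. For some edge $f$ at $v$, they have a prefix of $\langle f\rangle$, possibly empty or complete, in the register of the colour of $f$.
- For an edge $f$ joining clause $v$ to variable $v'$, the words of $W_f$ have $\langle f\rangle$ in the register of its colour. Register 0 holds a prefix of $\langle v'\rangle$, possibly empty or complete, followed by the remaining symbols of $\langle v\rangle$.

Each of these sets is connected by changes of single symbols. A word lies in at most one $W_v$ and at most one $W_f$, and $W_v$ meets $W_f$ exactly when $v\in f$. Call a word *full* if it lies in some $W_f$.

Consider two words that differ in exactly one position. If that position is in register 0, they cannot both hold names there, so both are full and lie in the same $W_f$. Otherwise they cannot both be full, so one is a non-full word of some $W_v$. If the other is not full, it lies in $W_v$ too. If it is full, with name $\langle f\rangle$, then the first word contains $r-1$ symbols of $\langle f\rangle$. Hence $v\in f$, and again both lie in $W_v$. Within a set $W_v$ or $W_f$, each position takes at most two values. So each line has at most two members.

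The labels of a word in $W_v$ are the satisfying assignments of the clause $v$, or the values of the variable $v$. The labels of the remaining words of $W_f$ are the values of the variable of $f$. On a two-member line inside $W_v$, the maps are the identity. On one inside $W_f$, they return the value of the variable of $f$. On a one-member line the map is constant. This gives property 2, and a satisfying assignment gives value 1.

Now take a strategy that fails on $y$ pairs $(w,i)$. Call a set $W_v$ or $W_f$ *spoiled* if it contains the word of a failing pair. At most $2y$ sets are spoiled. Assign to each variable $v$ the label of some word of $W_v$. A clause is satisfied unless its own set, or the set of one of its edges or variables, is spoiled. Each set affects at most five clauses, so $10y\ge\gamma_0n_0$ when $\psi$ is unsatisfiable. Since $|W|\le9(r+1)n_0$, we may take $\gamma=\gamma_0/(540r(r+1))$.

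To lengthen the words, identify the alphabet with $\mathbb Z_{q+1}$. Replace each symbol, in all possible ways, by $\nu$ shares that sum to it, so that $m=6r\nu$. Labels and maps are inherited, and the members of a new line correspond bijectively to those of an old one.

Choose one share position at random for each old position, and fix all other shares at random. This selects a copy of the old game, and a uniform question pair in a random copy is a uniform question pair of the new game. The value therefore does not increase. A perfect strategy lifts to a perfect strategy. □

### 3.3 Repetition

Take $j$ from Fact 2 with $\zeta=\eta^2/2$, and fix an integer $R\ge2j\,49^j/\eta^3$. Neither depends on $m$.

Let $U=W^R$, whose words consist of $R$ blocks. A *cut* $C$ is a set of $j$ positions in distinct blocks. The *face* of $u\in U$ at $C$ is $F=(C,u_{-C})$. Its members form a product of lines, so there are $2^{\alpha(F)}$ of them for some $\alpha(F)\le j$. Number the members by the vectors of $\mathbb F_2^{\alpha(F)}$, and let $\iota_C(u)$ be the number of $u$.

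A *candidate* $c=(u,\sigma)$ is a word $u\in U$ with a label for each block. Its projection $\pi_C(c)$ lies in $\Lambda=[7]^R$. In the blocks met by $C$ it contains the projected line label, and in the other blocks it keeps the label from $\sigma$.

By Lemma 1, each face has a label in $\Lambda$ that all its members can produce. If $\psi$ is satisfiable, one candidate can be chosen for each $u$ so that the chosen candidates agree on every face.

Leaving most blocks untouched is the smoothness device of Khot (2002). It lets us handle long lists of labels.

**Lemma 2** *Let $\psi$ be unsatisfiable. Give each candidate a weight $\omega_c\in[0,1]$ and each face a label $\ell(F)$. Put $\beta=\sum_c\omega_c/|U|$. If $C$ and $u$ are uniform and $F$ is their face, then*

$$\mathbb E\sum_{\sigma:\ \pi_C(u,\sigma)=\ell(F)}\omega_{u,\sigma}\ \le\ \eta(1+\beta).$$

*Proof* Call the inner sum $Y$, and let $S_u=\sum_\sigma\omega_{u,\sigma}$. There are three cases.

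If $S_u\le1/\eta$, let $u$ answer $\sigma$ with probability $\eta\omega_{u,\sigma}$, and arbitrarily with the remaining probability. Condition on the blocks met by $C$ and on the contents of the other blocks. These answers and the labels $\ell(F)$ then form a strategy for the $j$-fold repeated game. So this case contributes at most $\zeta/\eta=\eta/2$.

If $S_u>7^j/\eta$, then $Y\le7^j\le\eta S_u$, because at most $7^j$ labels share a projection.

In the remaining case, let $Y'$ be the sum of $\omega_{u,\sigma}\omega_{u,\sigma'}$ over ordered pairs $\sigma\ne\sigma'$ with equal projections. Then $Y^2\le Y+Y'$, so $Y\le1+Y'\le\eta S_u+Y'$. Two distinct labels have equal projections with probability at most $j/R$. Hence $\mathbb E_CY'\le(7^j/\eta)^2j/R\le\eta/2$.

Adding the three cases and using $\mathbb E S_u=\beta$ gives the claim. □

### 3.4 Hidden partitions

For each face we want a partition system in the sense of Feige (1998). Members with the same projected label should divide a universe among themselves, while different labels should behave independently. The data for one face must be invisible under all other erasures. We hide it by additive secret sharing (Benaloh and Leichter 1990).

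Fix an integer $s\ge2\cdot49^R/\eta^2$. Add $t>s$ *spare* positions, and let $I$ be the set of all $mR+t$ positions. A *pattern* $Q$ is a cut together with $s$ spare positions. Let $\mathcal Q$ be the set of patterns.

Every $i\in I$ holds a string $z_i$ with one bit for each *track* $(Q,\ell,h)$, where $Q\in\mathcal Q$, $\ell\in\Lambda\cup\{0\}$ and $h\in[L]$. Here $L\ge j$ is a constant with $2^L>|\mathcal Q|$. Let $Z$ be the binary vector space of all $z=(z_i)_{i\in I}$, and put

$$y_{Q,\ell,h}(z)=\sum_{i\in I\setminus Q}z_i(Q,\ell,h)\in\mathbb F_2 .$$

Let $Q$ have cut $C$, let $c=(u,\sigma)$ be a candidate, and let $F$ be the face of $u$ at $C$. We say that $c$ *accepts* $z$ at $Q$ if

$$y_{Q,\pi_C(c),h}(z)=\iota_C(u)_h\quad(h\le\alpha(F)),\tag{2}$$

$$y_{Q,0,h}(z)=0\quad(\alpha(F)<h\le L).\tag{3}$$

These are always $L$ equations, and they involve only $z_{-Q}$.

Let $Z_c$ be the set of all $z$ that $c$ accepts at every pattern. Each equation uses its own track, so $Z_c$ is a nonempty coset of a subspace $K_c$. Write $K_c(B)$ for the vectors of $K_c$ that vanish outside the positions $B\subseteq I$.

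**Lemma 3** *There is a binary vector space $\Gamma$ of constant size at least $2^L$ such that the following hold for every candidate $c$.*

1. *For a pattern $Q$, the set $(Z_c)_{-Q}$ consists of all restrictions that $c$ accepts at $Q$. If $B$ is contained in no pattern, then $(Z_c)_{-B}=Z_{-B}$.*
2. *Each $K_c(B)$ is spanned by vectors that are nonzero in at most two positions.*
3. *Some linear map $\tau_c:Z\to\Gamma$ restricts to a bijection from $K_c(Q)$ to $\Gamma$ for every pattern $Q$.*

*Proof* An equation belonging to $Q'$ can be repaired at any position outside $Q'$ without affecting other equations. All patterns have the same size, so part 1 follows.

On a single track, the vectors supported on $B$ are subject to at most one parity check. Unit vectors and sums of two unit vectors span the solutions. This is part 2.

For each $Q'$, exactly $L$ tracks carry an equation of $c$, and all of these sum over the same positions. Regard those tracks as one symbol of $\mathbb F=\mathbb F_{2^L}$ per position. Group the other $L|\Lambda|$ tracks of $Q'$ into $|\Lambda|$ such symbols. Every $K_c(Q)$ is then an $\mathbb F$-subspace of dimension

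$$\Delta=(j+s)|\mathcal Q|(|\Lambda|+1)-(|\mathcal Q|-1)\ge1 .$$

A random $\mathbb F$-linear map to $\Gamma=\mathbb F^\Delta$ is singular on a given such subspace with probability less than $\sum_{i\ge1}2^{-Li}=1/(2^L-1)$. A union bound over $\mathcal Q$ gives part 3. □

The space $Z$ has constant size, so $\tau_c$ can be found by exhaustive search.

### 3.5 Independent choices

Next we thin out $Z_c$ so that each accepted restriction has exactly one extension. We arrange that different candidates choose their extensions independently. The device resembles the product construction of perfect codes by Phelps (1984).

Give each candidate a colour $\kappa(c)\in[D]$ so that distinct candidates whose words belong to a common face have distinct colours. Greedy colouring works with $D=\binom Rj m^j2^j7^R$.

Add a position $(d,g)$ for each $d\in[D]$ and $g\in\Gamma$, holding one bit $x_{d,g}$. Put

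$$\mathrm{par}_d(x)=\sum_gx_{d,g}\in\mathbb F_2,\qquad \mathrm{sum}_d(x)=\sum_gx_{d,g}\,g\in\Gamma .$$

For $c=(u,\sigma)$, let $X_c$ consist of the triples $(u,z,x)$ such that

$$z\in Z_c,\qquad \mathrm{par}_d(x)=1\iff d=\kappa(c),\qquad \mathrm{sum}_{\kappa(c)}(x)=\tau_c(z).$$

We read a triple as a word. An original position holds $(u_i,z_i)$, a spare position holds $z_i$, and position $(d,g)$ holds $x_{d,g}$. Its length $T=mR+t+D|\Gamma|$ is constant.

Let $X=\bigcup_cX_c$. The union is disjoint, since $u$ and the colour determine $c$.

A *test* is a set

$$E=Q\cup\{(1,g_1),\dots,(D,g_D)\},\qquad Q\in\mathcal Q,\quad g_d\in\Gamma .$$

Let $\mathcal E$ be the family of all subsets of tests.

### 3.6 Making the tests dominate

Give a set $E$ the weight $\lambda^{T-|E|}$ that it has in (1), and let $\Omega$ be the total weight of the tests. The total weight of $\mathcal E$, divided by $\Omega$, equals

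$$\frac{\sum_{i\le j}\binom Ri(m/\lambda)^i}{\binom Rj(m/\lambda)^j}\cdot\frac{\sum_{i\le s}\binom ti\lambda^{-i}}{\binom ts\lambda^{-s}}\cdot\Bigl(1+\frac{\lambda}{|\Gamma|}\Bigr)^D .$$

The constants $j,R,s$ are already fixed. Choose $m$ and $t$ large, which determines $D$, and then choose $L$ large. Each factor can be made arbitrarily close to one in this order. We can therefore ensure that

$$\text{the non-tests in }\mathcal E\text{ have total weight at most }\eta\,7^{-R}\,\Omega.\tag{4}$$

Finally, fix an integer $G\ge(1+\lambda)^T7^R/(\eta\Omega)$. For every set $E\notin\mathcal E$, choose a tag $\xi_E\in[G]$ and append it to the symbol at each position of $E$. Let $V$ consist of the words of $X$, tagged in all possible ways. These are the proofs of our instance.

## 4 Analysis

We first study the untagged words. Let $X^\circ$ be the set of all $x$ whose $D$ parities are zero. For a test $E$, the unerased part of any $x$ has a unique extension $x^\circ\in X^\circ$.

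Let $E$ have pattern $Q$ and cut $C$. The restriction of a word can then be written as a triple $(F,z_{-Q},x^\circ)$, where $F$ is a face at $C$. Call such a triple a *cell* if it satisfies (3). Put

$$k_0=|U|\,|X^\circ|\,|Z_{-Q}|\,2^{-L},$$

which does not depend on $Q$. For $A\subseteq X$, let $\mathrm{cov}(A)$ be the average of $|A_{-E}|/k_0$ over all tests.

**Lemma 4** *Each test has $k_0$ cells, and each word restricts to a cell. For $c=(u,\sigma)$, exactly one word of $X_c$ restricts to $(F,z_{-Q},x^\circ)$ if $u$ is a member of $F$ and $c$ accepts $z$ at $Q$. Otherwise none does. Moreover, $|X_c|=k_0/|U|$ and $\mathrm{cov}(X)=1$. If $\psi$ is satisfiable, some $A$ of size $k_0$ has $\mathrm{cov}(A)=1$.*

*Proof* Condition (3) leaves a fraction $2^{\alpha(F)-L}$ of $Z_{-Q}$, and $\sum_F2^{\alpha(F)}=|U|$. This counts the cells.

A word $(u,z',x)\in X_c$ with the given restriction must arise by flipping bit $(d,g_d)$ of $x^\circ$, where $d=\kappa(c)$. It must also satisfy

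$$z'\in Z_c,\qquad z'_{-Q}=z_{-Q},\qquad \tau_c(z')=\mathrm{sum}_d(x^\circ)+g_d.\tag{5}$$

By Lemma 3, this has exactly one solution if $c$ accepts $z$ at $Q$, and none otherwise. Counting the accepted restrictions gives $|X_c|$.

Choose one candidate for each member of $F$, all with the same projected label. By (2), each cell over $F$ is accepted by exactly one of them. Such a choice exists for each face separately, so $\mathrm{cov}(X)=1$. If $\psi$ is satisfiable, one choice works for all faces, and we take the union of the corresponding sets $X_c$. □

For $\varphi:Z_c\to[0,1]$ and $B\subseteq I$, let $M_B\varphi(z)$ be the mean of $\varphi(z')$ over all $z'\in Z_c$ with $z'_{-B}=z_{-B}$. It is defined for every $z\in Z$ for which such a $z'$ exists. Norms refer to the uniform distribution on $Z_c$.

**Lemma 5** *If $S\subseteq B$, $|S|=s+1$ and $a$ is uniform in $S$, then*

$$\mathbb E_a\|M_{B\setminus\{a\}}\varphi-M_B\varphi\|_1\le\sqrt{2/(s+1)}\le\eta\,7^{-R}.$$

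*Proof* Identify $Z_c$ with $K_c$ by a translation and expand $\varphi$ in characters. The operator $M_B$ keeps exactly the characters that are trivial on $K_c(B)$. By Lemma 3, any other character is nontrivial on a vector of $K_c(B)$ supported on at most two positions. So $M_{B\setminus\{a\}}$ keeps it for at most two values of $a$. By Parseval's identity, the expected squared 2-norm of the difference is at most $2/(s+1)$. The Cauchy–Schwarz inequality finishes the proof. □

**Lemma 6** *For finitely many numbers $\mu_\ell\in[0,1]$,*

$$1-\prod_\ell(1-\mu_\ell)\le1-e^{-\sum_\ell\mu_\ell}+\max_\ell\mu_\ell .$$

*Proof* Let $\mu$ be the maximum and $b=e^{-\sum\mu_\ell}$. We may assume $\mu<1$. Since $1-\mu_\ell\ge e^{-\mu_\ell/(1-\mu)}$, the product is at least $b^{1/(1-\mu)}$. The weighted inequality of arithmetic and geometric means gives $b\le(1-\mu)b^{1/(1-\mu)}+\mu$. □

The next lemma is the central step. It applies to every selection, however the selection divides the sets $X_c$.

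**Lemma 7** *If $\psi$ is unsatisfiable and $A\subseteq X$ has size $\beta k_0$, then*

$$\mathrm{cov}(A)\le1-e^{-\beta}+2\eta+\sqrt\eta .$$

*Proof* **Independence.** For $x^\circ\in X^\circ$ and a candidate $c=(u,\sigma)$ of colour $d$, define $\varphi_c:Z_c\to\{0,1\}$ as follows. Given $z$, obtain $x$ from $x^\circ$ by flipping the bit at position $(d,\ \tau_c(z)+\mathrm{sum}_d(x^\circ))$. Let $\varphi_c(z)$ indicate whether $(u,z,x)\in A$. We suppress the dependence on $x^\circ$.

Each word of $X_c$ arises from exactly $|\Gamma|$ pairs $(x^\circ,z)$. Hence

$$\frac1{|U|}\sum_c\mathbb E_{x^\circ}\mathbb E_{z\in Z_c}\varphi_c(z)=\beta.\tag{6}$$

A uniform test and a uniform cell can be drawn as follows. Choose $Q$, $x^\circ$ and $g_1,\dots,g_D$ uniformly. Let $F$ be the face of a uniform $u\in U$ at the cut $C$ of $Q$. Choose $z\in Z$ uniformly subject to (3). Let $\mathcal C$ be the set of candidates whose word is a member of $F$ and which accept $z$ at $Q$.

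Fix everything except the $g_d$. For $c\in\mathcal C$, the solution of (5) is uniform among the extensions of $z_{-Q}$ in $Z_c$, and it depends only on $g_{\kappa(c)}$. The colours in $\mathcal C$ are distinct, so these solutions are independent. Therefore

$$\mathrm{cov}(A)=\mathbb E\Bigl[1-\prod_{c\in\mathcal C}\bigl(1-M_Q\varphi_c(z)\bigr)\Bigr].\tag{7}$$

**Removing the dependence on the partitions.** Generate the spare part of $Q$ by choosing a uniform set $S$ of $s+1$ spare positions and deleting a uniform $a\in S$. Put $B=C\cup S$, so that $Q=B\setminus\{a\}$.

Given $C,S,a,x^\circ$, each candidate belongs to $\mathcal C$ with probability $(2^{\alpha}/|U|)\,2^{-\alpha}=1/|U|$, where $2^\alpha$ is the size of its face. Conditional on this event, $z_{-Q}$ is distributed as the restriction of a uniform point of $Z_c$, by Lemma 3. There are at most $7^R|U|$ candidates. By Lemma 5, replacing $M_Q$ by $M_B$ in (7) changes the expectation by at most $\eta$.

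The set $S$ is contained in no pattern. By Lemma 3, the restriction of a uniform point of $Z_c$ to $I\setminus S$ is thus uniform on all of $Z_{-S}$. It follows that

$$\omega_c(z)=M_S\varphi_c(z)\in[0,1]$$

is defined for every $z$, and that

$$M_B\varphi_c(z)=\bar\omega_c(z):=\mathbb E_{z_C}\,\omega_c(z),$$

where the strings at the positions of $C$ are resampled uniformly. The function $\omega_c$ does not depend on $C$.

Every sum $y_{Q,\ell,h}(z)$ contains its own bit of $z_a$, and $a\in S$. For uniform $z$, these sums are therefore independent of each other and of $z_{-S}$. Conditioning on (3) leaves $z_{-S}$ uniform and independent of $(C,F)$. Given $z_{-S}$, the vectors $(y_{Q,\ell,h}(z))_{h\le\alpha(F)}$ for $\ell\in\Lambda$ are the numbers of independent uniform members $u_\ell$ of $F$.

By (2), $\mathcal C$ consists of the candidates $(u_\ell,\sigma)$ with $\pi_C(u_\ell,\sigma)=\ell$, for $\ell\in\Lambda$. Averaging over the $u_\ell$ turns $\prod_{c\in\mathcal C}(1-\bar\omega_c(z))$ into $\prod_\ell(1-\mu_\ell)$, where $\mu_\ell\in[0,1]$ and

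$$\mu_\ell\le\hat\mu_\ell:=\mathbb E_{u\in F}\sum_{\sigma:\ \pi_C(u,\sigma)=\ell}\bar\omega_{u,\sigma}(z).$$

By (6), $\mathbb E\sum_\ell\hat\mu_\ell=\beta$. Lemma 6 and Jensen's inequality now give

$$\mathrm{cov}(A)\le1-e^{-\beta}+\mathbb E\max_\ell\hat\mu_\ell+\eta.\tag{8}$$

**Decoding.** Let $\ell(F)$ be the first label that maximizes $\hat\mu_\ell$. It depends on $x^\circ$, $S$, $F$ and $z_{-B}$, but not on $z_C$. Undoing the average over $z_C$ gives

$$\mathbb E\max_\ell\hat\mu_\ell=\mathbb E_{x^\circ,S,z_{-S}}\ \mathbb E_{C,u}\sum_{\sigma:\ \pi_C(u,\sigma)=\ell(F)}\omega_{u,\sigma}(z).$$

For fixed $x^\circ,S,z_{-S}$, we have one weight per candidate and one label per face, so Lemma 2 applies. Its bound is affine in the total weight. By (6), the whole expectation is at most $\eta(1+\beta)$.

Combining this with (8) and $\mathrm{cov}(A)\le1$ yields

$$\mathrm{cov}(A)\le1-e^{-\beta}+2\eta+\min(\eta\beta,e^{-\beta}).$$

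The minimum is at most $\sqrt{\eta\beta e^{-\beta}}\le\sqrt\eta$. □

We can now prove the main result.

**Theorem 1** *Fix a rational $p\in(0,1)$ and $\varepsilon,\delta\in(0,1)$. A deterministic polynomial-time algorithm maps each 3-SAT instance $\psi$ of size $N$ to a list $V$ of negation-free proofs of equal length, an integer $k$ and a rational $P_0>0$. There are $O(N^\delta)$ facts, each with probability $p$, and the following hold.*

1. $P_0\le\mathrm P(V)\le(1+\varepsilon)P_0$.
2. *If $\psi$ is satisfiable, then $\mathrm{opt}_k(V)\ge P_0$.*
3. *If $\psi$ is unsatisfiable, then every $A\subseteq V$ has $\mathrm P(A)\le(1-e^{-|A|/k}+\varepsilon)P_0$.*
4. *For every $A\subseteq V$, the exact value of $\mathrm P(A)$ can be computed in polynomial time.*

*Proof* Use the construction of Sect. 3 with $\eta=(\varepsilon/5)^2$. The word length is constant, the alphabets have size $O(N^\delta)$, and $|V|=O(|W|^R)$. This gives the running time and the number of facts. Part 4 follows from (1).

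Let $k$ be $k_0$ times the number of tag vectors $\xi$, and put $P_0=p^n\Omega k$. By Lemma 4, $|V|\le7^Rk$. For $A\subseteq V$, let $A^\xi\subseteq X$ be the set of words that occur in $A$ with tag vector $\xi$. We split (1) into three parts.

A test contains no set outside $\mathcal E$, so every tag remains visible after it is erased. For a test $E$ we thus have $|A_{-E}|=\sum_\xi|(A^\xi)_{-E}|$. The tests together contribute exactly $P_0\,\mathbb E_\xi\,\mathrm{cov}(A^\xi)$.

The non-tests in $\mathcal E$ contribute at most $\eta P_0$, by (4) and $|V|\le7^Rk$.

Erasing a set $E\notin\mathcal E$ removes every copy of $\xi_E$, so $|A_{-E}|\le|V|/G$. These sets have total weight at most $(1+\lambda)^T$. By the choice of $G$, they contribute at most $\eta P_0$.

Hence

$$\mathbb E_\xi\,\mathrm{cov}(A^\xi)\ \le\ \mathrm P(A)/P_0\ \le\ \mathbb E_\xi\,\mathrm{cov}(A^\xi)+2\eta .$$

Parts 1 and 2 follow from Lemma 4. Since $\mathbb E_\xi|A^\xi|/k_0=|A|/k$, Lemma 7 and Jensen's inequality give part 3, with error $4\eta+\sqrt\eta\le\varepsilon$. □

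## 5 Consequences

Throughout this section, proofs are negation-free and listed explicitly, and all facts have the same fixed rational probability $p\in(0,1)$.

### 5.1 The greedy curve is optimal

**Theorem 2** *Fix $\beta>0$ and $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm always returns at most $\beta k$ proofs with probability at least $(1-e^{-\beta}+\varepsilon)\,\mathrm{opt}_k(V)$. This holds even under the promise that $\mathrm{opt}_k(V)\ge(1-\varepsilon)\mathrm P(V)$.*

*Proof* Apply Theorem 1 with error $\varepsilon/2$. If $\psi$ is satisfiable, the promise holds and the output has probability at least $(1-e^{-\beta}+\varepsilon)P_0$. Otherwise no set of at most $\beta k$ proofs exceeds $(1-e^{-\beta}+\varepsilon/2)P_0$. Running the algorithm for its allotted time and evaluating its output decides $\psi$. □

For $p=1/2$, Theorem 2 has a geometric form. Associate with each proof the anchored box that has side 1 for each fact it uses and side 2 for each other fact. The union of the boxes of $A$ has volume $2^n\mathrm P(A)$. So in unbounded dimension, 1 − 1/e is optimal even for congruent anchored boxes with sides 1 and 2.

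### 5.2 Few facts and short proofs

The proofs in Theorem 1 are long and the success probability is tiny. Because there are so few facts, both features can be removed at subexponential cost. The assumption below follows from the exponential time hypothesis.

**Theorem 3** *Assume that for some $\theta>0$, 3-SAT cannot be solved in time $2^{O(N^\theta)}$. Fix $\varepsilon\in(0,1/e)$ and a constant $b\ge1$.*

1. *No algorithm achieves ratio $1-1/e+\varepsilon$ in time $\exp(O(n^b))$, where $n$ is the number of facts.*
2. *No quasi-polynomial-time algorithm achieves this ratio, even when $\mathrm P(V)\ge\varepsilon/7$ and all proofs have length at most $\log_{1/p}(7|V|/\varepsilon)$.*
3. *No quasi-polynomial-time algorithm distinguishes $\mathrm{opt}_k(V)\ge0.63$ from $\mathrm{opt}_k(V)\le0.47$, even when all proofs have length at most $\log_{1/p}(2|V|)$.*

*Proof* For part 1, repeat the proof of Theorem 2 with $\beta=1$ and $\delta<\theta/b$.

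For the other parts, apply Theorem 1 with a small error $\varepsilon'$. Adding a constant number of new facts to every proof scales all probabilities by the same factor, so we may assume $P_0\le\varepsilon'$.

Let $V'$ consist of $K\le2/P_0$ copies of $V$ on disjoint sets of facts, and set the budget to $Kk$. Since $P_0\ge p^n/2$, this instance has size $2^{O(N^\delta)}$. For small enough $\delta$, any given quasi-polynomial algorithm runs on it in time $2^{O(N^\theta)}$. If the proofs have length $w$, the union bound gives

$$w\le\log_{1/p}\bigl(|V'|/\mathrm P(V')\bigr).\tag{9}$$

We always have $\mathrm P(V')\ge1-(1-P_0)^K$. If $\psi$ is satisfiable, the same bound holds for $\mathrm{opt}_{Kk}(V')$. Otherwise, by concavity, the parts $A_i$ of any selection of at most $Kk$ proofs satisfy

$$\sum_{i=1}^K\mathrm P(A_i)\le(1-1/e+\varepsilon')KP_0.\tag{10}$$

For part 2, take $\varepsilon'=\varepsilon/3$ and an integer $K$ with $\varepsilon'/2\le KP_0\le\varepsilon'$. Then

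$$1-(1-P_0)^K\ge(1-\varepsilon')KP_0\ge\varepsilon/7,$$

and (9) gives the length bound. If $\psi$ is satisfiable, the algorithm's output has probability at least $(1-1/e+2\varepsilon')KP_0$. By the union bound it violates (10). The left side of (10) can be computed exactly, so this decides $\psi$.

For part 3, take $K=\lceil1/P_0\rceil$. Then $1-(1-P_0)^K\ge1-1/e>0.63$, and (9) again gives the length bound. If $\psi$ is unsatisfiable, each $\mathrm P(A_i)$ is at most $2\varepsilon'$, so (10) gives

$$1-\prod_i\bigl(1-\mathrm P(A_i)\bigr)\le1-\exp\Bigl(-\frac{(1-1/e+\varepsilon')(1+\varepsilon')}{1-2\varepsilon'}\Bigr).$$

As $\varepsilon'\to0$, the right side tends to $1-e^{-(1-1/e)}<0.469$. It is below 0.47 for small enough $\varepsilon'$. □

## 6 Conclusions

We have determined the approximation threshold of the k-optimal problem for explicitly listed, negation-free proofs at every fixed rational fact probability. Unless P = NP, the greedy guarantee cannot be improved by a constant. In the hard instances all probabilities are easy to compute, and in the satisfiable case k proofs approximate the query almost perfectly. The obstacle is thus the search for those proofs, and it would remain even with a perfect solution to the disjoint-sum problem.

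Our results do not apply to proofs of constant length. For logarithmic length they use an assumption stronger than P ≠ NP, and whether that case is NP-hard remains open. The constants in the reduction are very large, so the results concern worst-case guarantees and say little about instances of practical size.

## References

Allender, E., Hellerstein, L., McCabe, P., Pitassi, T., & Saks, M. (2008). Minimizing disjunctive normal form formulas and AC⁰ circuits given a truth table. *SIAM Journal on Computing*, *38*, 63–84.

Benaloh, J., & Leichter, J. (1990). Generalized secret sharing and monotone functions. In *CRYPTO '88* (pp. 27–35).

Bhore, S., Chan, T. M., & Manurangsi, P. (2026). Approximation algorithms for geometric maximum coverage. arXiv:2607.29160.

Bringmann, K., Cabello, S., & Emmerich, M. T. M. (2017). Maximum volume subset selection for anchored boxes. In *SoCG* (pp. 22:1–22:15).

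Cohen-Addad, V., Karthik C. S., & Lee, E. (2022). Johnson coverage hypothesis: inapproximability of k-means and k-median in ℓp-metrics. In *SODA*.

De Raedt, L., Kimmig, A., & Toivonen, H. (2007). ProbLog: a probabilistic Prolog and its application in link discovery. In *IJCAI* (pp. 2462–2467).

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, *45*, 634–652.

Karp, R. M., Luby, M., & Madras, N. (1989). Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, *10*, 429–448.

Khot, S. (2002). Hardness results for coloring 3-colorable 3-uniform hypergraphs. In *FOCS*.

Khot, S., & Saket, R. (2008). Hardness of minimizing and learning DNF expressions. In *FOCS*.

Lovett, S., Wu, K., & Zhang, J. (2020). Decision list compression by mild random restrictions. In *STOC*.

Nemhauser, G. L., Wolsey, L. A., & Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, *14*, 265–294.

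Phelps, K. T. (1984). A general product construction for error correcting codes. *SIAM Journal on Algebraic and Discrete Methods*, *5*, 224–228.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*, *27*, 763–803.

Renkens, J., Van den Broeck, G., & Nijssen, S. (2012). k-Optimal: a novel approximate inference algorithm for ProbLog. *Machine Learning*, *89*, 215–231.
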